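\documentclass[letterpaper,11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{fullpage}
\usepackage[T1]{fontenc}

\newtheorem{assumption}{Assumption}
\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}{Remark}

\newcommand{\inner}[1]{\langle #1\rangle}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\tx}{\widetilde{x}}
\allowdisplaybreaks

\title{Octaves in Fourier Diagonal Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A diagonal ReLU layer placed after a Fourier embedding is meant to select the few frequencies of a periodic signal. The existing analysis assumes that all these frequencies are odd. We ask which arithmetic condition is really needed when the network is trained with weight decay. For generic phases, the answer is that no two frequencies may have ratio $2$ or $4$. Without such an octave, a network of bandwidth $m$ recovers $s$ sinusoids exactly from $O(s\log^2 (2s)\log m)$ random samples. With an octave, a fixed signal needs $\Theta(m)$ samples. Given $n$ noisy samples and a wide embedding, the squared error for a smooth signal is at most $n^{-1+o(1)}$ in the first case. In the second case it is exactly $n^{-3/4+o(1)}$ under the best tuning, and two suitably placed tones slow it further to $n^{-1/2+o(1)}$.
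\end{abstract}

\section{Introduction}

We consider learning a periodic function $f$ from $n$ random samples with the network
\begin{equation}\label{eq:network}
\hat f(\theta)=c_0+\sum_{j}\Big(c_j^+\sigma\big(w_j^+x_j(\theta)\big)+c_j^-\sigma\big(-w_j^-x_j(\theta)\big)\Big),
\end{equation}
where $\sigma$ is the ReLU and $x_j$ runs over $\cos(\pi k\theta)$ and $\sin(\pi k\theta)$ for $1\le k\le m$. Jeong and Han \cite{JH} proposed this architecture in order to join the Fourier embedding of \cite{Tancik} with the sparse bias of diagonal networks \cite{Woodworth}. In their experiments it finds the frequencies of $f$ and resists noise. Their theorems require every frequency of $f$ to be odd, a condition they introduce as technical.

With a linear activation no such condition would be needed. Weight decay on a diagonal layer is then an $\ell_1$ penalty on Fourier coefficients, which recovers a sparse signal wherever its frequencies lie \cite{CRT}. Since $\sigma(x)-\sigma(-x)=x$, one may expect the same of \eqref{eq:network}. This leads to our question: \emph{which sets of frequencies does the ReLU network actually recover?}

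The expectation fails for a simple reason. The two neurons attached to $x_j$ compute $ax_j+b|x_j|$ at a weight decay cost of $\max\{|a|,|b|\}$. Once the network has paid for a tone, its rectified copy is free, and so are the harmonics of that copy. For instance,
\[
\cos t+\cos 2t=\big(\cos t+|\cos t|\big)-\frac2\pi+\Big(1-\frac4{3\pi}\Big)\cos 2t+\frac4\pi\sum_{l\ge2}\frac{(-1)^l\cos 2lt}{4l^2-1}.
\]
The left side costs $2$. The right side uses infinitely many false frequencies, but costs only $2-2/(3\pi)$. A rectified tone contains every even harmonic, so any even ratio of frequencies might allow such a saving. We show that only the ratios $2$ and $4$ do, however many tones are present, and we determine their statistical price.

\subsection{Our contributions}

Our results concern global minimizers of the square loss with weight decay on both layers and an unpenalized output bias. For generic phases, an \emph{octave} is a pair of frequencies with ratio $2$ or $4$. Definition \ref{def:octave} covers general phases.

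\begin{itemize}
\item We prove that all octave-free sums of $s$ sinusoids are recovered exactly from $O(s\log^2(2s)\log m)$ samples, and are denoised with squared error $O(s\log m/n)$ (Theorem \ref{thm:recovery}). These match the usual guarantees for the linear activation.

\item If the signal has an octave with lower frequency $k$, exact recovery has probability $O(kn/m)$, whatever the amplitudes are. The sample complexity of a fixed such signal is $\Theta(m)$, the order of the number of parameters (Theorem \ref{thm:failure}).

\item For every smooth signal with an octave and a sufficiently wide embedding, the optimally tuned network has squared error $n^{-3/4+o(1)}$. Under the standard tuning it activates $n^{1/4+o(1)}$ frequencies, even if the signal has only two (Theorem \ref{thm:main}).

\item For two tones an octave apart, near frequency $mn^{-1/6}$, the optimally tuned error is $n^{-1/2+o(1)}$ (Theorem \ref{thm:slow}). Thus sparsity does not improve the worst-case exponent beyond what bounded $\ell_1$ norm already gives.
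\end{itemize}

\subsection{Related work}

The closest work is \cite{JH}. It analyzes a layer-wise projected SGD for targets with odd frequencies, and its generalization bound contains a term of order $m^2/\sqrt n$. Odd frequencies are octave-free, so our positive result covers a larger family of spectra, with logarithmic dependence on $m$. We study a different training rule, and our negative results do not contradict the theorems of \cite{JH}.

The passage from weight decay to an $\ell_1$ penalty is standard \cite{NTS}, and a cost in the form of a maximum appears in the study of univariate ReLU networks by Savarese et al.\ \cite{Savarese}. Wang et al.\ \cite{WHCP} give conditions for the exact recovery of planted neurons, with phase transitions for Gaussian data. Najaf and Ongie \cite{NO} use dual certificates to recover dense Fourier feature networks from low-pass data under a modified weight decay. Saidi and Atia \cite{SA} study support recovery in nested periodic dictionaries. These works concern other dictionaries than ours. The creation of harmonics by activations is discussed in \cite{Yuce}, and Petrini et al.\ \cite{Petrini} argue that the roughness of sparse ReLU predictors harms their performance on smooth targets.

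Lower bounds of order $n^{-1/2}$ for the Lasso, valid for every tuning parameter, are due to Foygel and Srebro \cite{FS}, Dalalyan et al.\ \cite{DHL} and Zhang et al.\ \cite{ZWJ}. Their designs are constructed for that purpose. Here the design is dictated by an existing architecture, and we obtain the exact exponent for each fixed smooth signal with an octave. The poor performance of small tuning parameters, which is one step of our proof, was studied by Bellec \cite{Bellec}.

We borrow several tools. These are dual certificates \cite{CRT}, the primal-dual witness method \cite{Wainwright}, a sampling inequality \cite{BDJR}, and the description of dilated functions by Dirichlet convolution \cite{HLS}. Lemma \ref{lem:majorant} is an elementary analogue of \.Zelazko's form of Wiener's lemma for $\ell_p$ with $p<1$; see \cite{BDD}.

\subsection{Notation}

Let $\inner{g,h}=\frac12\int_{-1}^1gh\,d\theta$ and $\inner{g,h}_n=\frac1n\sum_{i=1}^ng(\theta^i)h(\theta^i)$, with norms $\|\cdot\|$ and $\|\cdot\|_n$. For sequences, $\|\cdot\|_p$ is the $\ell_p$ norm or quasi-norm. A \emph{feature} is an index $j=(k,\cos)$ or $j=(k,\sin)$ with $k\ge1$. Its frequency is $k_j=k$, and $x_j(\theta)$ is $\cos(\pi k\theta)$ or $\sin(\pi k\theta)$ respectively. The Fourier coefficients of a function $g$ are $g_j=2\inner{g,x_j}$. \emph{Smooth} means $2$-periodic and infinitely differentiable. The letter $C$ and the symbols $\lesssim,\gtrsim,\asymp$ refer to absolute constants unless stated otherwise.

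\subsection{Organization}

Section 2 reduces training to a convex problem and proves recovery for octave-free signals. Section 3 treats noiseless interpolation of signals with an octave. Section 4 proves matching upper and lower bounds under noise and ends with the main theorem. Section 5 applies the criterion to examples, and Section 6 concludes.

\section{Learning octave-free signals by Fourier diagonal networks}

We observe $y^i=f(\theta^i)+z^i$ for $i=1,\dots,n$. The $\theta^i$ are uniform on $[-1,1]$, the $z^i$ are $\mathcal N(0,\kappa^2)$, and all are independent. The output bias absorbs the mean of $f$, so we take
\[
f=\sum_j\alpha_jx_j,\qquad 0<\|\alpha\|_1<\infty .
\]

\begin{defn}\label{def:octave}
For a set $T$ of features, let
\begin{align*}
S_1&=\{k:(k,\cos)\in T\},\\
S_2&=\{2k:(k,\cos)\in T\text{ or }(k,\sin)\in T\},\\
S_4&=\{4k:(k,\cos)\in T\text{ and }(k,\sin)\in T\}.
\end{align*}
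We say that $T$ has an \emph{octave at $k$} if $2k\in S_1\cap S_2$ or $4k\in S_1\cap S_4$. We call $T$ \emph{octave-free} if $S_1,S_2,S_4$ are pairwise disjoint. Both terms apply to $f$ through $T=\{j:\alpha_j\ne0\}$.
\end{defn}

The two cases exclude each other. They are exhaustive under the following condition, which is used for no other purpose.

\begin{assumption}\label{as:phase}
Whenever $(k,\cos)$, $(k,\sin)$ and $(2k,\sin)$ occur in $f$, so does $(2k,\cos)$.
\end{assumption}

\begin{rem}[Generic phases]
If every frequency of $f$ carries both its sine and its cosine, Assumption \ref{as:phase} holds, and $f$ has an octave exactly when two of its frequencies have ratio $2$ or $4$. The assumption also holds if no frequency carries both. In particular, an even signal has an octave exactly when two frequencies have ratio $2$, and an odd signal never has one.
\end{rem}

\subsection{Two-layer diagonal networks with weight decay}

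We minimize $\|y-\hat f\|_n^2+\frac\lambda4(\|w\|_2^2+\|c\|_2^2)$ over the networks \eqref{eq:network}, where $\lambda>0$ and $c$ excludes $c_0$. Without noise we also consider the interpolating networks that minimize $\|w\|_2^2+\|c\|_2^2$.

A neuron with weights $c,w$ equals $c|w|\sigma(\pm x_j)$, and $c^2+w^2\ge2|cw|$ with equality for balanced weights. Since $ax+b|x|=(b+a)\sigma(x)+(b-a)\sigma(-x)$, the least penalty at which a pair of neurons computes $ax_j+b|x_j|$ is $\frac\lambda2(|b+a|+|b-a|)=\lambda\max\{|a|,|b|\}$. Put $\tx_j=|x_j|-2/\pi$ and write
\[
\hat f=a_0+\sum_{k_j\le m}(a_jx_j+b_j\tx_j),\qquad N(a,b)=\sum_{k_j\le m}\max\{|a_j|,|b_j|\},
\]
with $a_j=b_j=0$ for $k_j>m$. The two training problems become
\begin{align}
&\text{minimize }\ \|y-\hat f\|_n^2+\lambda N(a,b),\label{eq:pen}\\
&\text{minimize }\ N(a,b)\quad\text{subject to }\hat f(\theta^i)=f(\theta^i)\text{ for all }i.\label{eq:int}
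\end{align}
A feature is \emph{active} if $(a_j,b_j)\neq(0,0)$. The error is always denoted by $h=\hat f-f$.

Let $\omega_l=1/(4l^2-1)$, and let $\nu_j=-1$ for cosines and $\nu_j=1$ for sines. The Fourier series of a rectified sinusoid is
\begin{equation}\label{eq:series}
\tx_j=-\frac4\pi\sum_{l\ge1}\nu_j^l\,\omega_l\,x_{2k_jl,\cos}.
\end{equation}
Hence $\hat f_j=a_j+(Hb)_j$, where $(Hb)_j=0$ for sines and for odd frequencies, and
\begin{equation}\label{eq:H}
(Hb)_{2d,\cos}=-\frac4\pi\sum_{k\mid d}\omega_{d/k}\big((-1)^{d/k}b_{k,\cos}+b_{k,\sin}\big).
\end{equation}
Note that $(Hb)_j$ involves only frequencies below $k_j$. We will use the sums $F(t)=\sum_{l\ge1}(t^2l^2-1)^{-1}=\frac12-\frac\pi{2t}\cot\frac\pi t$. To six decimals,
\[
F(2)=\tfrac12,\qquad F(4)=\tfrac12-\tfrac\pi8=0.107301,\qquad F(8)=0.025970,\qquad F(16)=0.006442 .
\]
The entrywise absolute value $|H|$ has column sums $2/\pi$ and row sums at most $4/\pi$. By Schur's test, $\|Hb\|_2\le\|b\|_2$. For a function $g$ we also write $\widetilde g_j=2\inner{g,\tx_j}$. By \eqref{eq:series},
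\begin{equation}\label{eq:tilde}
|\widetilde g_j|\le\tfrac2\pi\sup_i|g_i| .
\end{equation}

Let $\Psi$ consist of $1$, $f/\|\alpha\|_1$, and all $x_j,\tx_j$ with $k_j\le m$. These functions are bounded by $1$. Fix $\delta\in(0,1)$ and put $\varepsilon_n=C\sqrt{\log(2m/\delta)/n}$. By the Gaussian tail bound, Hoeffding's inequality and a union bound, with probability at least $1-\delta$,
\begin{equation}\label{eq:good}
|\inner{z,\psi}_n|\le\kappa\varepsilon_n,\qquad|\inner{\psi,\psi'}_n-\inner{\psi,\psi'}|\le\varepsilon_n\qquad\text{for all }\psi,\psi'\in\Psi .
\end{equation}

\begin{lem}\label{lem:sampling}
Fix at most $7m$ functions $\psi_i$ bounded by $1$. Let $s\ge1$ and
\begin{equation}\label{eq:samples}
n\ge Cs\big(\log^2(2s)\log(2m)+\log(2/\delta)\big).
\end{equation}
With probability at least $1-\delta$, every $g=\sum_i\beta_i\psi_i$ satisfies
$\big|\|g\|_n^2-\|g\|^2\big|\le\frac14\max\{\|g\|^2,\|\beta\|_1^2/s\}$.
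\end{lem}

\begin{proof}
Theorem 1.1 of \cite{BDJR} states the following for small $\epsilon>0$ and $B\subset\{\|\beta\|_1\le\sqrt s\}$. If $n\ge C\epsilon^{-2}s\log(2m)\log^2(s/\epsilon)$, then $\sup_B|\|g\|_n^2-\|g\|^2|\le C\epsilon(1+\sup_B\|g\|^2)$ with probability at least $1-2e^{-\epsilon^2n/s}$. Take $B=\{\|\beta\|_1\le\sqrt s,\ \|g\|\le1\}$, let $\epsilon$ be a small constant, and rescale $\beta$.
\end{proof}

\subsection{Analysis of the dual certificate}

As $m$ grows, $\tx_j$ approaches the span of the sinusoids, so the usual restricted eigenvalue bounds are not available uniformly in $m$. We instead build a certificate that is orthogonal to the rectified copy of every true feature. The frequencies in $S_2\cup S_4$ provide the necessary freedom.

\begin{lem}\label{lem:certificate}
Let $T$ be finite and octave-free. For any real numbers $(u_j,v_j)_{j\in T}$ there is a linear combination $Q$ of at most $2|T|$ of the functions $x_j$ such that
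\[
Q_j=u_j,\quad\widetilde Q_j=v_j\quad(j\in T),\qquad\qquad\sup_i|Q_i|\le C\max_{j\in T}(|u_j|+|v_j|).
\]
If $|u_j|\le1$ and $v_j=0$ on $T$, then in addition $|Q_j|+|\widetilde Q_j|\le0.99$ for every $j\notin T$.
\end{lem}

\begin{proof}
Write $q(l)=Q_{l,\cos}$. Set $Q_j=u_j$ on $T$, treat $q(l)$ for $l\in S_2\cup S_4$ as unknowns, and set all other coefficients to zero. We rewrite the conditions $\widetilde Q_j=v_j$ using \eqref{eq:series}, omitting additive terms bounded by $C\max_T|v_j|$. If $T$ has exactly one feature $j$ of frequency $k$, the condition is
\begin{equation}\label{eq:A}
q(2k)=-3\sum_{l\ge2}\nu_j^{l+1}\omega_l\,q(2kl).
\end{equation}
If $T$ has both, the difference and the sum of the two conditions are
\begin{align}
q(2k)&=-3\sum_{l\ge3\text{ odd}}\omega_l\,q(2kl),\label{eq:B1}\\
q(4k)&=-15\sum_{l\ge2}\omega_{2l}\,q(4kl).\label{eq:B2}
\end{align}
Since $S_1,S_2,S_4$ are disjoint, each unknown is the left side of exactly one equation. The absolute coefficients on the right sum to $1/2$, to $3\pi/8-1<0.18$, and to $15F(4)-1<0.61$ respectively. The system is therefore a contraction in the maximum norm, which proves the first claim.

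Now let $|u_j|\le1$ and $v_j=0$. The same sums give
\begin{equation}\label{eq:qbounds}
|q|\le1\text{ everywhere},\qquad|q|\le0.61\text{ outside }S_1,\qquad|q|\le\tfrac12\text{ on }S_2 .
\end{equation}
By \eqref{eq:tilde}, $|\widetilde Q_j|<0.64$ for all $j$. This settles every $j$ with $Q_j=0$ and every $j$ determined by \eqref{eq:B1}.

It remains to treat $j=(k',\cos)$, with $k'=2k$ in \eqref{eq:A} or $k'=4k$ in \eqref{eq:B2}. Let $U_l=3\omega_l$ in the first case and $U_l=15\omega_{2l}$ in the second. For even $l$ let $V_l=\frac4\pi\omega_{l/2}$, so that $V_l\ge U_l$. Then
\[
Q_j=\sum_{l\ge2}\pm U_l\,q(k'l),\qquad\widetilde Q_j=\sum_{l\text{ even}}(-1)^{l/2+1}V_l\,q(k'l),
\]
and the sign in the first sum is the same for all even $l$. We have $|Q_j|+|\widetilde Q_j|=\max_\pm|Q_j\pm\widetilde Q_j|$. In one of these two combinations, $U_l$ and $V_l$ have opposite signs for all $l\equiv2\pmod4$. In the other, they have opposite signs for all $l\equiv0\pmod4$. The sums of the absolute coefficients are as follows:
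\[
\begin{array}{c|c|c}
&l\equiv2\pmod 4&l\equiv0\pmod 4\\\hline
\eqref{eq:A}&\frac12+\frac2\pi-6(F(4)-F(8))<0.65&\frac12+\frac2\pi-6F(8)<0.981\\[2pt]
\eqref{eq:B2}&15F(4)-1+\frac2\pi-30(F(8)-F(16))<0.67&15F(4)-1+\frac2\pi-30F(16)<1.053
\end{array}
\]
Only the last entry needs more than $|q|\le1$. In that combination, pair each odd $l\ge3$ with $2l$. Their absolute coefficients are $U_l$ and
\[
U_{2l}+V_{2l}\le\Big(\frac14+\frac4{15\pi}\cdot\frac{143}{35}\Big)U_l\le0.6\,U_l .
\]
If $k'l\in S_1$, then $2k'l\in S_2$ and $|q(2k'l)|\le1/2$ by \eqref{eq:qbounds}. Otherwise $|q(k'l)|\le0.61$. In either case the pair lowers our bound by at least $\frac12(U_{2l}+V_{2l})$. Finally,
\[
\sum_{l\ge3\text{ odd}}(U_{2l}+V_{2l})=15\big(F(8)-F(16)\big)-\frac5{21}+\frac4\pi\Big(\frac\pi8-\frac13\Big)>0.13,
\]
so the last entry can be replaced by $1.053-0.065<0.99$.
\end{proof}

Let $T$ be an octave-free set of at most $s$ features, all of frequency at most $m$. Let $\alpha_T$ be the restriction of $\alpha$ to $T$, and let $f_T=\sum_{j\in T}\alpha_jx_j$. Given any network, apply Lemma \ref{lem:certificate} to the data $(\sign\alpha_j,0)$ to get $Q'$, and to the data $(\sign(a_j-\alpha_j),\sign b_j)$ to get $Q''$. For a small absolute constant $\gamma>0$, the polynomial $Q=Q'-\gamma Q''$ satisfies $|Q_j|+|\widetilde Q_j|\le1-\gamma$ outside $T$. As $Q$ has mean zero,
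\[
2\inner{Q,\hat f-f_T}\le\sum_{j\in T}\big(|a_j|-|\alpha_j|-\gamma|a_j-\alpha_j|-\gamma|b_j|\big)+(1-\gamma)\sum_{j\notin T}\max\{|a_j|,|b_j|\}.
\]
Since $\|Q\|\lesssim\sqrt s$, we obtain
\begin{equation}\label{eq:stability}
\gamma N(a-\alpha_T,b)\le N(a,b)-\|\alpha_T\|_1+C\sqrt s\,\|\hat f-f_T\| .
\end{equation}

\subsection{Recovery of the Fourier modes}

\begin{thm}\label{thm:recovery}
Suppose that \eqref{eq:samples} holds with a sufficiently large constant.
\begin{enumerate}
\item[(a)] With probability at least $1-\delta$, the following holds for all octave-free $f$ with at most $s$ features, all of frequency at most $m$. The unique solution of \eqref{eq:int} is $(a_0,a,b)=(0,\alpha,0)$.
\item[(b)] Let $\lambda\ge C\kappa\varepsilon_n$. Let $T$ be an octave-free set of at most $s$ features of frequency at most $m$, with $\sup_\theta|f-f_T|\le\lambda\sqrt s$. With probability at least $1-2\delta$, every solution of \eqref{eq:pen} satisfies $\|h\|^2+\|h\|_n^2\lesssim s\lambda^2$.
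\end{enumerate}
\end{thm}

\begin{proof}
In (a), let $T$ be the support of $\alpha$. Put $g=\hat f-f_T$ and $\Delta=N(a-\alpha_T,b)$. The coefficients of $g$ in the family $\{1,x_j,\tx_j\}$ have $\ell_1$ norm at most $|a_0|+2\Delta\le\|g\|+2\Delta$. We apply Lemma \ref{lem:sampling} to this family, with a constant multiple of $s$. On its event,
\begin{equation}\label{eq:cone}
\Delta\le C\sqrt s\,\|g\|\quad\text{implies}\quad\|g\|_n^2\ge\tfrac34\|g\|^2 .
\end{equation}
In (a) we have $N(a,b)\le\|\alpha\|_1$ and $\|g\|_n=0$. Thus \eqref{eq:stability} and \eqref{eq:cone} give $g=0$, and then $\Delta=0$.

In (b), comparing the objective at $\hat f$ and at $f_T$ and using \eqref{eq:good} gives
\[
\|g\|_n^2+\lambda\big(N(a,b)-\|\alpha_T\|_1\big)\le2\inner{y-f_T,g}_n\le2\kappa\varepsilon_n(\|g\|+2\Delta)+2\lambda\sqrt s\,\|g\|_n .
\]
For $\lambda\ge8\kappa\varepsilon_n/\gamma$, inequality \eqref{eq:stability} turns this into
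\[
\tfrac12\|g\|_n^2+\tfrac12\gamma\lambda\Delta\le C\lambda\sqrt s\,\|g\|+2s\lambda^2 .
\]
If $\|g\|\ge\lambda\sqrt s$, then \eqref{eq:cone} applies and yields $\|g\|\lesssim\lambda\sqrt s$. So this bound always holds, and the last display gives the same bound for $\|g\|_n$. The triangle inequality finishes the proof.
\end{proof}

\section{Interpolation of signals with an octave}

For any network, let $\mu$ be the signed measure with mass $\frac2n(y^i-\hat f(\theta^i))$ at $\theta^i$, and put
\[
u_j=\int x_j\,d\mu,\qquad v_j=\int\tx_j\,d\mu .
\]
The partial derivatives of $\|y-\hat f\|_n^2$ in $a_j$ and $b_j$ are $-u_j$ and $-v_j$. Hence every solution of \eqref{eq:pen} satisfies
\begin{equation}\label{eq:KKT}
\int d\mu=0,\qquad|u_j|+|v_j|\le\lambda,\qquad u_ja_j+v_jb_j=\lambda\max\{|a_j|,|b_j|\}\qquad(k_j\le m).
\end{equation}
By linear programming duality, every solution of \eqref{eq:int} satisfies \eqref{eq:KKT} with $\lambda=1$ for some signed measure $\mu$ on the sample points.

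Call a feature \emph{slack} if $|b_j|<|a_j|$, so that part of its free rectified copy is unused. By \eqref{eq:KKT}, a slack feature has $v_j=0$ and $|u_j|=\lambda$. Let $\chi_j$ be the part of the series \eqref{eq:series} above frequency $m$, and put $t_j=\int\chi_j\,d\mu$. Then
\begin{equation}\label{eq:v}
v_j=-\frac4\pi\sum_{l\le m/(2k_j)}\nu_j^l\,\omega_l\,u_{2k_jl,\cos}+t_j .
\end{equation}

\begin{lem}\label{lem:slack}
Suppose that \eqref{eq:KKT} holds, that $k\le m$, and that $|t_{k,\cos}|,|t_{k,\sin}|\le\lambda/50$. Then $|b_j|\le|a_j|$ for both features of frequency $k$, and the set of slack features has no octave at $k$.
\end{lem}

\begin{proof}
Let $k_j=k$. By \eqref{eq:v}, $|v_j|\le(2/\pi+0.02)\lambda<\lambda$, whereas $|b_j|>|a_j|$ would force $|v_j|=\lambda$. If $j$ and $(2k,\cos)$ are slack, then \eqref{eq:v} gives
\[
|t_j|\ge\frac4\pi\Big(\frac13-\frac16\Big)\lambda>0.2\lambda .
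\]
If $(k,\cos)$, $(k,\sin)$ and $(4k,\cos)$ are slack, add the two equations \eqref{eq:v} of frequency $k$. The terms with odd $l$ cancel, and
\[
|t_{k,\cos}+t_{k,\sin}|\ge\frac8\pi\Big(\frac1{15}-\Big(F(4)-\frac1{15}\Big)\Big)\lambda>0.06\lambda .
\]
Both conclusions contradict the hypothesis.
\end{proof}

The two displays explain the ratios $2$ and $4$. The weight $\omega_1$ exceeds the sum of the other weights of odd index, and $\omega_2$ exceeds the sum of the other weights of even index.

\begin{thm}\label{thm:failure}
Let all frequencies of $f$ be at most $m$.
\begin{enumerate}
\item[(a)] If $f$ has an octave at $k$ and $m\ge5000k$, then the probability that some solution of \eqref{eq:int} has $\hat f=f$ is at most $8kn/m$.
\item[(b)] If $n\ge20m$, then with probability at least $1-e^{-n/8}$ every interpolating network has $\hat f=f$.
\end{enumerate}
\end{thm}

\begin{proof}
On an interval where no $x_j$ changes sign, a network is a trigonometric polynomial whose coefficient at $x_j$ is $a_j+b_j\sign x_j$. If $j$ is active, this number is nonzero on at least half of $[-1,1]$. Consequently, a network with $(a_0,a,b)\ne0$ is nonzero at a uniform point with probability at least $1/2$.

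The space of coefficient vectors has dimension $4m+1$. Consider the subspace of those whose network vanishes at the samples drawn so far. While it is nonzero, each new sample lowers its dimension with conditional probability at least $1/2$. If $n\ge20m$, then $4m+1\le n/4$, and Hoeffding's inequality proves (b).

The same observation shows that $\hat f=f$ forces $(a,b)=(\alpha,0)$. In that case every feature of $f$ is slack. Put $M=\lfloor m/(2k)\rfloor\ge2500$ and fix $j$ with $k_j=k$. We claim that, with probability at least $1-n/M$, every measure on the sample points satisfying \eqref{eq:KKT} with $\lambda=1$ has
\begin{equation}\label{eq:tailbound}
|t_j|\le M^{-1/2}.
\end{equation}
Part (a) then follows from Lemma \ref{lem:slack}, since $2n/M\le8kn/m$.

The points $\zeta_i=\nu_j\exp(2\pi\mathrm ik\theta^i)$ are independent and uniform on the unit circle. Let $\mathcal V$ be the space of complex polynomials of degree at most $M$ that vanish at every $\bar\zeta_i$, normed by the $\ell_2$ norm of the coefficients. Let
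\[
\mathcal K(\zeta)=\max\{|W(\zeta)|^2:W\in\mathcal V,\ \|W\|_2\le1\}.
\]
On the circle, $\mathcal K\le M+1$. Also, $\mathcal K$ is the sum of the squared moduli of an orthonormal basis of $\mathcal V$, so its average over the circle is $\dim\mathcal V\ge M+1-n$. Rotation invariance gives $\mathbb E[M+1-\mathcal K(1)]\le n$. By Markov's inequality, with probability at least $1-n/M$ there is $W\in\mathcal V$ with $\|W\|_2\le1\le|W(1)|$.

Replacing a factor $\zeta-\xi$ of $W$ by $1-\bar\xi\zeta$ preserves $|W|$ on the circle. We may therefore assume that every zero $\xi$ of $W$ has $|\xi|\ge1$. For $0<\rho<1$,
\[
|\rho-\xi|^2-\rho|1-\xi|^2=(1-\rho)(|\xi|^2-\rho)\ge0,
\]
and hence $|W(\rho)|\ge\rho^{M/2}$.

Let $\mu_i$ be the mass of $\mu$ at $\theta^i$, and consider
\[
G(\rho)=\sum_{i=1}^n\frac{\mu_i}{1-\rho\zeta_i}=\sum_{l\ge0}G_l\rho^l .
\]
By \eqref{eq:KKT}, $G_0=0$ and $|G_l|=|u_{2kl,\cos}+\mathrm iu_{2kl,\sin}|\le\sqrt2$ for $1\le l\le M$. Split $G=G_\le+G_>$ into the terms with $l\le M$ and those with $l>M$. The zeros of $W$ cancel the poles of $G$, so $WG$ is a polynomial of degree less than $M$. The coefficients of $WG_>$ vanish up to degree $M$, and above degree $M$ they equal those of $-WG_\le$. By the Cauchy--Schwarz inequality they are at most $\sqrt{2M}$ in modulus. Thus
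\[
|G_>(\rho)|\le\sqrt{2M}\,\frac{\rho^{M/2+1}}{1-\rho}.
\]
Since $4\omega_l=\int_0^1\rho^{l-3/2}(1-\rho)\,d\rho$, we conclude that
\[
|t_j|=\frac4\pi\Big|\operatorname{Re}\sum_{l>M}\omega_lG_l\Big|\le\frac1\pi\int_0^1|G_>(\rho)|\,(1-\rho)\rho^{-3/2}\,d\rho\le\frac{2\sqrt{2M}}{\pi(M+1)}\le M^{-1/2}.
\]
This proves \eqref{eq:tailbound}.
\end{proof}

\section{Denoising signals with an octave}

A rectified tone leaks an amount of order $l^{-2}$ into its $l$-th harmonic. The network must cancel the leaks larger than $\lambda$, and each cancellation leaves an error of order $\lambda$. This suggests $\lambda^{-1/2}$ false frequencies and a squared error of $\lambda^{3/2}$. Two effects could change the exponent. Each false frequency brings its own free rectified copy, which starts a cascade. In the other direction, the leaks of different tones might cancel each other. We treat these effects in turn.

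\subsection{The cascade of harmonics}

We will bound the whole cascade by the sequence
\[
\bar\alpha=\sum_{r\ge0}|H|^r|\alpha|,\qquad\text{which satisfies}\qquad\bar\alpha=|\alpha|+|H|\bar\alpha,\quad\|\bar\alpha\|_1=\frac{\|\alpha\|_1}{1-2/\pi}<3\|\alpha\|_1 .
\]

\begin{lem}\label{lem:majorant}
For $1/2<p\le1$ we have $\|\bar\alpha\|_p\le C_p\|\alpha\|_p$, where $C_p$ depends only on $p$. Moreover, $\sum_jk_j^{1/4}\bar\alpha_j\lesssim\sum_jk_j^{1/4}|\alpha_j|$.
\end{lem}

\begin{proof}
Let $\varphi(2l)=\frac4\pi\omega_l$, with $\varphi=0$ on odd integers, and let $*$ denote Dirichlet convolution. By \eqref{eq:H}, for $r\ge1$ the sequence $|H|^r|\alpha|$ is supported on cosines. There it is the convolution of $\varphi^{*r}$ with $k\mapsto|\alpha_{k,\cos}|+|\alpha_{k,\sin}|$. Since $\|\cdot\|_p^p$ is subadditive and submultiplicative, it suffices to show that $\sum_r\|\varphi^{*r}\|_p^p<\infty$.

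As $\varphi\in\ell_p$, we can write $\varphi=\varphi_1+\varphi_2$, where $\varphi_1$ is the restriction to $\{2,4,\dots,2L\}$ and $\vartheta=(2/\pi)^p+\|\varphi_2\|_p^p<1$. The sequence $\varphi_1^{*i}$ has at most $(i+1)^L$ nonzero entries, each at most $(2/\pi)^i$. By the binomial theorem,
\[
\|\varphi^{*r}\|_p^p\le\sum_{i=0}^r\binom ri(r+1)^L(2/\pi)^{pi}\|\varphi_2\|_p^{p(r-i)}=(r+1)^L\vartheta^r,
\]
which is summable. The second claim follows from a geometric series, because the weight $k^{1/4}$ is completely multiplicative and
\[
\sum_kk^{1/4}\varphi(k)\le\frac4\pi\Big(\frac{2^{1/4}}3+\frac{4^{1/4}}{15}+\frac{36}{35}\int_2^\infty(2t)^{-7/4}dt\Big)<0.94.\qedhere
\]
\end{proof}

Define the \emph{standard tuning} $\lambda_*=C(\kappa+\|\alpha\|_1)\varepsilon_n$, with a sufficiently large constant.

\begin{thm}\label{thm:upper}
Let $\lambda\ge\lambda_*$, and suppose that $\bar\alpha_j\le\lambda$ whenever $k_j>m$. On the event \eqref{eq:good}, every solution of \eqref{eq:pen} satisfies $|a_0|\le\lambda$ and $|h_j|\le\min\{1.1\lambda,\bar\alpha_j\}$ for all $j$. Every active feature has $\bar\alpha_j\ge0.09\lambda$.
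\end{thm}

Combining this with Lemma \ref{lem:majorant} and Parseval's identity gives the following bound.

\begin{cor}\label{cor:upper}
Under the same conditions, for $1/2<p\le1$ we have $\|h\|^2\le\lambda^2+C_p\|\alpha\|_p^p\lambda^{2-p}$, and at most $C_p\|\alpha\|_p^p\lambda^{-p}$ features are active.
\end{cor}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
If $a_0$ is optimal for given $(a,b)$, then $\inner{y-\hat f,1}_n=0$, and \eqref{eq:good} gives
\begin{equation}\label{eq:bias}
|a_0|\le\big(\kappa+\|\alpha\|_1+2N(a,b)\big)\varepsilon_n .
\end{equation}
If also $N(a,b)\le3\|\alpha\|_1$, then $|a_0|\le\lambda$. Expanding $y-\hat f=z-h$ and using \eqref{eq:good} again, we get for $k_j\le m$
\begin{equation}\label{eq:approx}
|u_j+h_j|,\ |v_j+\widetilde h_j|\le2(\kappa+7\|\alpha\|_1)\varepsilon_n+2|a_0|\le0.1\lambda .
\end{equation}

We first solve a restricted problem. Define $\tau$ in the same way as $\bar\alpha$, after adding a small $\eta>0$ to $|\alpha_j|$ for every $k_j\le m$. For small $\eta$ we have $\|\tau\|_1\le3\|\alpha\|_1$, and $\tau_j\le1.1\lambda$ for $k_j>m$. Take a minimizer of \eqref{eq:pen} under the constraints $|a_j|,|b_j|\le\tau_j$. It satisfies \eqref{eq:approx} and
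\begin{equation}\label{eq:input}
|a_j-h_j|=|\alpha_j-(Hb)_j|\le\tau_j,\qquad\text{strictly if }k_j\le m .
\end{equation}
We claim that $|h_j|\le1.1\lambda$ for all $j$. For $k_j>m$ this follows from \eqref{eq:input}. If $k_j\le m$ and $h_j<-1.1\lambda$, then $a_j<\tau_j$ and $u_j>\lambda$. Increasing $a_j$ is then feasible and lowers the objective, which is impossible. The case $h_j>1.1\lambda$ is symmetric. By \eqref{eq:tilde} and \eqref{eq:approx}, it follows that
\begin{equation}\label{eq:vsmall}
|v_j|\le0.81\lambda\qquad(k_j\le m).
\end{equation}
If $|b_j|>|a_j|$, shrinking $b_j$ would therefore lower the objective. So $|b_j|\le|a_j|$. Shrinking $(a_j,b_j)$ by a common factor cannot lower the objective either, so $u_ja_j+v_jb_j\ge\lambda|a_j|$. For $a_j\ne0$ this gives $u_j\sign a_j\ge0.19\lambda$, and hence $-h_j\sign a_j\ge0.09\lambda$. We have shown that, for all $j$,
\begin{equation}\label{eq:shrink}
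|b_j|\le|a_j|,\qquad|a_j|+|h_j|=|\alpha_j-(Hb)_j|,\qquad|h_j|\ge0.09\lambda\ \text{ if $j$ is active}.
\end{equation}
By \eqref{eq:input} and \eqref{eq:shrink}, no constraint is tight. By convexity, the restricted minimizer solves \eqref{eq:pen}.

All solutions of \eqref{eq:pen} have the same values at the sample points, by strict convexity of the square loss. They therefore share $u$, $v$ and $N(a,b)$. Thus every solution satisfies \eqref{eq:approx} and \eqref{eq:vsmall}, and then \eqref{eq:shrink} by the same argument. In particular $|a_j|+|h_j|\le|\alpha_j|+(|H||a|)_j$, and induction on the frequency gives $|a_j|+|h_j|\le\bar\alpha_j$. Finally, $|h_j|\le1.1\lambda$ follows from \eqref{eq:KKT} and \eqref{eq:approx} if $k_j\le m$, and from the hypothesis otherwise.
\end{proof}

\subsection{Lower bounds for every weight decay}

Leaks can indeed cancel. The Fourier coefficients of $|\sin2t|-2|\sin t|-2|\cos t|$ decay like $l^{-4}$, because the corners of the three terms remove each other. We show that a trained network cannot arrange this. To isolate the leaks, we look at frequencies with a large prime factor. For a prime $P>2d$, formula \eqref{eq:H} reads
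\begin{equation}\label{eq:prime}
(Hb)_{2dP,\cos}=R_d(P)-\frac4\pi\sum_{k\mid d}\omega_{d/k}\big((-1)^{d/k}b_{kP,\cos}+b_{kP,\sin}\big),
\end{equation}
where $R_d$ is the rational function
\[
R_d(P)=-\frac4\pi\sum_{k\mid d}\frac{k^2\big((-1)^{d/k}b_{k,\cos}+b_{k,\sin}\big)}{4d^2P^2-k^2}.
\]
For fixed $d$ and bounded coefficients,
\begin{equation}\label{eq:K}
R_d(P)=-\frac{K_d}{\pi d^2P^2}+O(P^{-4}),\qquad K_d=\sum_{k\mid d}k^2\big((-1)^{d/k}b_{k,\cos}+b_{k,\sin}\big).
\end{equation}

\begin{lem}\label{lem:kink}
Let $f$ be smooth and have an octave. There are $D\in\mathbb N$ and $\eta\in(0,1)$, depending only on $f$, with the following property. Suppose that real sequences $a,b$ satisfy
\[
|a_j+(Hb)_j-\alpha_j|\le\eta,\qquad|b_j|\le|a_j|\qquad(k_j\le D),
\]
and that their slack set has no octave at any $k\le D$. Then $|K_d|\ge\eta$ for some $d\le D$. Moreover, $\max_{k_j\le D}|b_j|$ is bounded in terms of $f$.
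\end{lem}

\begin{proof}
The hypotheses give $|b_j|\le|a_j|\le|\alpha_j|+1+|(Hb)_j|$ for $k_j\le D$. By induction on the frequency, each such coordinate has a bound depending only on $f$ and $j$. This gives the last claim.

Suppose the first claim fails. Take counterexamples with $D\to\infty$ and $\eta\to0$, and pass to a subsequence converging in each coordinate. The limit satisfies $a+Hb=\alpha$, $|b_j|\le|a_j|$ for all $j$, and $K_d=0$ for all $d$. Its slack set has no octave, because slackness is an open condition. In particular $b\ne0$, since otherwise the slack set would be the support of $\alpha$.

Call a function of the prime $P$ \emph{negligible} if it decays faster than every power of $P$. For fixed $d$, the quantity $|b_{dP,\sin}|\le|a_{dP,\sin}|=|\alpha_{dP,\sin}|$ is negligible. For $P>2d$ we also have
\[
0=K_{dP}-K_d=P^2\sum_{k\mid d}k^2\big((-1)^{d/k}b_{kP,\cos}+b_{kP,\sin}\big).
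\]
By induction on $d$, each $b_{dP,\cos}$ is negligible too. By \eqref{eq:prime}, so is $a_{2dP,\cos}+R_d(P)$.

Let $k$ be the lowest frequency at which $b$ is nonzero. From $K_k=0$ we get $b_{k,\cos}=b_{k,\sin}\ne0$. For $d=2k$ and $d=4k$, the function $R_d$ therefore has a pole at $k/(2d)$. Being a nonzero rational function, it is at least a fixed power of $1/P$ in modulus for large $P$. It follows that $(4kP,\cos)$ and $(8kP,\cos)$ are both slack for large primes $P$. They form an octave, a contradiction.
\end{proof}

The remaining results are asymptotic.

\begin{assumption}\label{as:regime}
The noise level $\kappa>0$ is fixed, $n\to\infty$, and $n\le m\le n^A$ for a fixed $A$.
\end{assumption}

From now on $\delta=1/n$, and ``with high probability'' means with probability tending to one. Implied constants may depend on $\kappa$, $A$ and $f$. When $f$ varies with $n$, they depend on it only through the stated bounds. Put $\lambda_-=\frac\kappa8\sqrt{\log n/n}$, and note that $\lambda_*\asymp\lambda_-$.

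\begin{lem}\label{lem:tuning}
Suppose that Assumption \ref{as:regime} holds. Let $f$, which may depend on $n$, satisfy $\|\alpha\|_1=O(1)$ and $\sum_{k_j>m}|\alpha_j|=O(1/n)$. With high probability, the following hold for all $\lambda>0$ and all solutions of \eqref{eq:pen}.
\begin{enumerate}
\item[(a)] If $\lambda\le\lambda_-$, then $\|h\|_n^2\ge n^{-1/4}$.
\item[(b)] If $\lambda\ge\lambda_-$, then $\|h\|^2\lesssim(\|h\|_n^2+1/n)\log^4n$, and $|t_j|\le\lambda/50$ whenever $k_j\le n^{1/4}$.
\item[(c)] If $\lambda\ge\lambda_*$, then $\|h\|_n^2\lesssim\lambda$ and $\big|\|h\|_n^2-\|h\|^2\big|\le\frac12\|h\|^2+O(\log^4n/n)$.
\item[(d)] For each set $J$ of at most $n^{0.9}$ features of frequency at most $m$,
\[
\sum_{j\in J}\big(\inner{h,x_j}_n^2+\inner{h,\tx_j}_n^2\big)\le2\|h\|_n^2 .
\]
\end{enumerate}
\end{lem}

\begin{proof}
With high probability, \eqref{eq:good} holds, $\|z\|_n\le2\kappa$, and Lemma \ref{lem:sampling} applies to $\Psi$ with $s=n/\log^4n$. Since $n^{0.9}=o(s)$ and $\|Hb\|_2\le\|b\|_2$, the empirical Gram matrix of $\{x_j,\tx_j\}_{j\in J}$ then has eigenvalues at most $2$. This proves (d). Likewise, the empirical Gram matrix of $\{x_j\}_{j\in J}$ has eigenvalues at least $1/4$.

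For (a), fix $J$ of size $\lfloor n^{0.9}\rfloor$ and let $\xi_j=2\inner{z,x_j}_n$. Given the sample points, $\xi$ is a centered Gaussian vector with covariance at least $\frac{\kappa^2}nI$. Since $u_j=\xi_j-2\inner{h,x_j}_n$, conditions \eqref{eq:KKT} and part (d) give
\[
8\|h\|_n^2\ge\operatorname{dist}\big(\xi,[-\lambda_-,\lambda_-]^J\big)^2 .
\]
By Anderson's inequality \cite{Anderson}, enlarging the covariance of a centered Gaussian vector cannot increase the probability of a symmetric convex set. So it suffices to bound this distance from below for independent $\mathcal N(0,\kappa^2/n)$ coordinates. Each of these exceeds $2\lambda_-$ with probability $n^{-1/32-o(1)}$, and with high probability at least $n^{0.8}$ of them do. Hence $8\|h\|_n^2\ge n^{0.8}\lambda_-^2$, which proves (a).

Let $f^0$ be the Fourier series of $f$ truncated at frequency $m$, and put $g=\hat f-f^0=h+O(1/n)$. Comparing objectives,
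\begin{equation}\label{eq:basic}
\|g\|_n^2+\lambda N(a,b)\le2\inner{y-f^0,g}_n+\lambda\|\alpha\|_1 .
\end{equation}
If $\lambda\ge\lambda_-$, the Cauchy--Schwarz inequality gives $N(a,b)\lesssim1+\sqrt n\,\|h\|_n$. The coefficients of $h$ in $\Psi$ have $\ell_1$ norm at most $\|h\|+2N(a,b)+\|\alpha\|_1$, so Lemma \ref{lem:sampling} yields the first claim of (b). For the second, comparison with the zero network gives $\|y-\hat f\|_n\le\|y\|_n=O(1)$. Therefore $|t_j|\lesssim\sup|\chi_j|\lesssim k_j/m\le n^{-3/4}=o(\lambda_-)$.

If $\lambda\ge\lambda_*$, then \eqref{eq:good} and \eqref{eq:bias} give
\[
2\inner{y-f^0,g}_n\le2\big(\kappa\varepsilon_n+O(1/n)\big)\big(|a_0|+2N(a,b)+\|\alpha\|_1\big)\le\tfrac\lambda2N(a,b)+O(\lambda).
\]
By \eqref{eq:basic}, $\|h\|_n^2\lesssim\lambda$ and $N(a,b)=O(1)$. Another use of Lemma \ref{lem:sampling} proves (c).
\end{proof}

\begin{thm}\label{thm:lower}
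Suppose that Assumption \ref{as:regime} holds, and let $f$ be a fixed smooth function with an octave. With high probability, for every $\lambda>0$, every solution of \eqref{eq:pen} satisfies
\[
\|h\|_n^2\ge n^{-3/4}/\log^6n .
\]
\end{thm}

\begin{proof}
Take $D$ and $\eta$ from Lemma \ref{lem:kink}. Call a prime $P$ \emph{idle} if no feature with frequency in $\{P,2P,\dots,2DP\}$ is active. Consider any solution with $\lambda\ge\lambda_-$ and $\|h\|\le\eta/2$. By Lemmas \ref{lem:tuning}(b) and \ref{lem:slack}, it satisfies the hypotheses of Lemma \ref{lem:kink}. By \eqref{eq:prime} and \eqref{eq:K}, there is then $d\le D$ such that
\begin{equation}\label{eq:idle}
|h_{2dP,\cos}|=|R_d(P)-\alpha_{2dP,\cos}|\gtrsim P^{-2}
\end{equation}
for all idle primes $P$ above a constant depending on $f$.

Let $\mathcal P$ be the set of primes in $[n^{1/4},2n^{1/4}]$, so that $|\mathcal P|\asymp n^{1/4}/\log n$. Let $J$ be the set of features with frequency $kP$, where $k\le2D$ and $P\in\mathcal P$. This set is deterministic, and the sum
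\[
Z=\sum_{j\in J}\big(\inner{z,x_j}_n^2+\inner{z,\tx_j}_n^2\big)
\]
has expectation $O(|\mathcal P|/n)$. So with high probability $Z\le|\mathcal P|\sqrt{\log n}/n=o(\lambda_-^2|\mathcal P|)$.

Suppose that some solution violates the claimed bound. By Lemma \ref{lem:tuning}, it has $\lambda>\lambda_-$ and $\|h\|^2\lesssim n^{-3/4}/\log^2n$. If half of the primes in $\mathcal P$ were idle, \eqref{eq:idle} would give $\|h\|^2\gtrsim|\mathcal P|/n\asymp n^{-3/4}/\log n$, which is too large. Hence $J$ contains at least $|\mathcal P|/2$ active features. By \eqref{eq:KKT}, each of them has $|u_j|+|v_j|=\lambda$. Using Lemma \ref{lem:tuning}(d),
\[
\tfrac14\lambda^2|\mathcal P|\le\sum_{j\in J}(u_j^2+v_j^2)\le8Z+16\|h\|_n^2 .
\]
Thus $\|h\|_n^2\gtrsim\lambda_-^2|\mathcal P|\asymp n^{-3/4}$, a contradiction.
\end{proof}

The error is larger if the signal may depend on $n$, since leaks above frequency $m$ cannot be cancelled by sinusoids in the embedding.

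\begin{thm}\label{thm:slow}
Suppose that Assumption \ref{as:regime} holds. Let $k$ be a prime in $[mn^{-1/6},2mn^{-1/6}]$, and let $f(\theta)=\cos(\pi k\theta)+\cos(2\pi k\theta)$. With high probability,
\[
\frac{n^{-1/2}}{\log^6n}\le\inf_{\lambda>0}\|h\|_n^2\lesssim\sqrt{\frac{\log n}n}.
\]
\end{thm}

\begin{proof}
The upper bound is Lemma \ref{lem:tuning}(c) with $\lambda=\lambda_*$. Put $L=m/k\asymp n^{1/6}$. For the four features of frequency $k$ or $2k$ we have $\|\chi_j\|^2\lesssim L^{-3}\asymp n^{-1/2}$. By Markov's inequality, with high probability they satisfy $\|\chi_j\|_n\le n^{-1/4}\log n$ and $|\inner{z,\chi_j}_n|\le n^{-3/4}\log n$.

Suppose that some solution has $\|h\|_n^2<n^{-1/2}/\log^6n$. By Lemma \ref{lem:tuning}, $\lambda>\lambda_-$ and $\|h\|^2\lesssim L^{-3}/\log^2n$. The four features above have $|t_j|=2|\inner{z-h,\chi_j}_n|=o(\lambda_-)$. So Lemma \ref{lem:slack} applies at $k$, at $2k$, and at all frequencies up to $n^{1/4}$.

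For sines $a_j=h_j$, and hence $b_{k,\sin}$ and $b_{2k,\sin}$ are $o(1)$. For $k_j\le n^{1/4}$ we have $\alpha_j=0$ and $|b_j|\le|h_j|+|(Hb)_j|$. Summing these inequalities gives
\[
\Big(1-\frac2\pi\Big)\sum_{k_j\le n^{1/4}}|b_j|\le\sum_{k_j\le n^{1/4}}|h_j|\lesssim n^{1/8}\|h\|=o(1).
\]
Let $P\in(L,2L]$ be prime. Since $kP>m$, the only divisors of $2kP$ in the embedding are $1,2,P,2P,k,2k$. In \eqref{eq:H} with $d=kP$ or $d=2kP$, the first four contribute $O(k^{-2})=o(L^{-2})$. Therefore, uniformly in $P$,
\[
h_{2kP,\cos}=\tfrac4\pi\omega_Pb_{k,\cos}+o(L^{-2}),\qquad
h_{4kP,\cos}=\tfrac4\pi\big(\omega_Pb_{2k,\cos}-\omega_{2P}b_{k,\cos}\big)+o(L^{-2}).
\]
The number of such primes is of order $L/\log n$. By Parseval's identity, for one of them both left sides are $O(L^{-2}/\sqrt{\log n})$. It follows that $b_{k,\cos}$ and $b_{2k,\cos}$ are $o(1)$. Now $a_j=\alpha_j+h_j-(Hb)_j$ shows that $a_{k,\cos}$ and $a_{2k,\cos}$ are $1+o(1)$. Both features are slack, contrary to Lemma \ref{lem:slack}.
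\end{proof}

\subsection{Exact rates}

We now collect the results for a fixed smooth signal. A bound containing $o(1)$ in the exponent means that, for each fixed $\epsilon>0$, it holds with high probability up to a factor $n^{\epsilon}$.

\begin{thm}\label{thm:main}
Suppose that Assumption \ref{as:regime} holds with $m\ge n^2$, and let $f$ be a fixed smooth function.
\begin{enumerate}
\item[(a)] If $f$ is octave-free, then $\|h\|^2+\|h\|_n^2\le n^{-1+o(1)}$ at $\lambda=\lambda_*$.
\item[(b)] If $f$ has an octave, then
\[
\inf_{\lambda>0}\|h\|_n^2=n^{-3/4+o(1)},\qquad\inf_{\lambda\ge\lambda_*}\|h\|^2=n^{-3/4+o(1)} .
\]
The tuning $\lambda_*$ attains both rates, and it activates $n^{1/4+o(1)}$ frequencies.
\end{enumerate}
These statements hold for any choice of solutions of \eqref{eq:pen}. Under Assumption \ref{as:phase}, exactly one of the two cases occurs.
\end{thm}

\begin{proof}
For (a), apply Theorem \ref{thm:recovery}(b) with $s=2n^\epsilon$ to the features of $f$ of frequency at most $n^\epsilon$. This set is octave-free, and the remainder decays faster than every power of $n$.

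For (b), Lemma \ref{lem:majorant} gives $\bar\alpha_j\lesssim m^{-1/4}\le n^{-1/2}=o(\lambda_*)$ for $k_j>m$. Corollary \ref{cor:upper} with $p$ close to $1/2$ then gives $\|h\|^2\le n^{-3/4+o(1)}$ at $\lambda_*$, with at most $n^{1/4+o(1)}$ active features. Theorem \ref{thm:lower} bounds $\|h\|_n^2$ from below. Lemma \ref{lem:tuning}(c) transfers each bound to the other norm.

Finally, at $\lambda_*$ we have both \eqref{eq:idle} and $|h_j|\le1.1\lambda_*$. So no prime between a large constant and a small multiple of $\lambda_*^{-1/2}$ is idle. This gives at least $n^{1/4-o(1)}$ active frequencies.
\end{proof}

\section{Examples}

We apply Definition \ref{def:octave} to the three types of synthetic signal considered in \cite{JH}.

\subsection{Sums of Fourier modes}

The signal $0.5\cos(5\pi\theta)+0.8\cos(29\pi\theta)+0.3\sin(61\pi\theta)$ of \cite{JH} is octave-free, so $O(\log m)$ noiseless samples recover it. It stays octave-free if $61$ is replaced by $58$, since the harmonics in \eqref{eq:series} are all cosines. If the last term is $0.3\cos(58\pi\theta)$, recovery takes $\Theta(m)$ samples.

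\subsection{Sums of Fourier modes with phase shifts}

Consider $0.5\cos(5\pi(\theta-0.2))+0.8\cos(29\pi(\theta+0.1))+0.3\sin(k\pi(\theta-0.3))$, which \cite{JH} uses with $k=61$. This signal is octave-free for $k=61$, and also for $k=6\cdot29$ and $k=8\cdot29$. It has an octave for $k=2\cdot29$ and $k=4\cdot29$.

\subsection{Nonlinear functions of a Fourier mode}

Let $f(\theta)=g(\cos(\pi k\theta))$, where the link $g$ is infinitely differentiable and has Chebyshev coefficients $\gamma_l$. Then $f$ is even, and it has an octave exactly when $\gamma_l\gamma_{2l}\ne0$ for some $l\ge1$. In the setting of Theorem \ref{thm:main}, the links $t^2$, $t^3$ and $\tanh(10t)$ are learned with error at most $n^{-1+o(1)}$. The links $t+t^2$, $t^4$ and $e^t$ are learned with error $n^{-3/4+o(1)}$.

\section{Discussions and Conclusions}

Under weight decay, a Fourier diagonal ReLU network does need an arithmetic condition on the spectrum, although a much weaker one than oddness. Away from octaves it has the guarantees of $\ell_1$ minimization in the Fourier basis. A single octave raises the number of samples for exact recovery from logarithmic to linear in the bandwidth, and changes the denoising exponent from $1$ to $3/4$. Octaves are common, since any waveform with generic phases that contains its fundamental and its second harmonic has one. The obstruction disappears if the two neurons of each pair are tied so that $b=0$, which restores the ordinary Lasso.

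Some questions remain open. Our results describe global minimizers, and they do not describe the trajectory of SGD or the effect of early stopping. The criterion is proved for an unpenalized output bias, and penalizing the bias changes the certificate equations. We have not classified the signals that violate Assumption \ref{as:phase} and have no octave. For $\lambda<\lambda_*$ our lower bounds concern the error at the sample points, which is also where the experiments of \cite{JH} measure it. Lastly, we do not know how far the condition $m\ge n^2$ in the upper bound can be relaxed.

\end{document}
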